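\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf Weighted bootstrap in semi-strong GARCH models: its failure and the price of asymptotic validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted bootstrap does not resample the innovations of a GARCH process, so one may hope that it remains valid when only their conditional mean and variance are specified. We show that it does not. Its limiting coverage can be arbitrarily small if the conditional kurtosis changes finitely many times in response to the past. The same holds for every interval that agrees to first order with the sandwich interval under independent innovations.

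For any linear combination of the GARCH($p,q$) parameters we then construct an interval of length $O_P(n^{-1/2})$ with asymptotically exact coverage, without independence, stationarity or ergodicity. We assume an identified interior parameter, uniformly nondegenerate innovations with conditionally uniformly integrable fourth powers, and a fractional moment bound on the observations. The interval is efficient whenever the process is also stationary and ergodic. For piecewise i.i.d.\ innovations and persistence below one, its precision is the time average of the square root of the efficient information. This is the exact price of validity: a valid confidence bound can do better for one such process only by doing worse for another with fewer breaks.
\end{abstract}

\section{Introduction}

We study confidence intervals for GARCH parameters when the model specifies the first two conditional moments of the series and leaves the rest of its law free. Following Drost and Nijman (1993), such models are called semi-strong.

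\begin{defi}
A process $(X_t)$, adapted to a filtration $(\mathcal F_t)$, is a semi-strong GARCH($p,q$) process if
\begin{equation}\label{garch}
X_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\omega+\sum_{i=1}^q\alpha_iX_{t-i}^2+\sum_{j=1}^p\beta_jh_{t-j},
\end{equation}
where $E(\eta_t\mid\mathcal F_{t-1})=0$ and $E(\eta_t^2\mid\mathcal F_{t-1})=1$.
\end{defi}

Varga and Zempl\'eni (2012) proposed to obtain intervals by multiplying the terms of the Gaussian quasi-log-likelihood by random weights, independent of the process. They found the unconditional limit law of the resulting estimator for i.i.d.\ innovations, and their simulations did not decide between this method and the residual bootstrap. For conditional limit theorems see Chatterjee and Bose (2005) and Hallin, Liu and Mukherjee (2020).

The natural reason to prefer the weighted bootstrap is that its construction makes no use of independence. It shares this feature with the sandwich standard errors of Bollerslev and Wooldridge (1992). The quasi-maximum likelihood estimator (QMLE) is indeed asymptotically normal in stationary ergodic semi-strong models (Lee and Hansen, 1994; Escanciano, 2009). These results, however, need the information in the sample to be asymptotically nonrandom, which does not follow from (\ref{garch}). In the related problem of nonstationary stochastic volatility, Boswijk et al.\ (2021) justify the wild bootstrap when leverage effects are absent. We ask whether valid intervals exist when the tails of the innovations may react to the past in an arbitrary way, and how short such intervals can be.

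Section 2 states the assumptions, which are in force for all our results. Section 3 shows that the weighted bootstrap fails (Theorem \ref{fail}). It then replaces the independent weights by predictable ones and proves that the new interval has asymptotically exact coverage (Theorem \ref{valid}). Section 4 determines its length (Theorem \ref{prec}) and proves a matching bound for all asymptotically valid procedures (Theorem \ref{opt}). Validity turns out to cost nothing under stationarity. Under breaks in the innovation law, the square root of the mean information has to be replaced by the mean of its square root. Section 5 concludes, and the Appendix contains the proofs.

Several ingredients come from earlier work. Optimal instruments go back to Godambe (1985) and Hansen (1985); see Wefelmeyer (1996) for their estimation in Markov chains and Li and Turtle (2000) for ARCH models. Learning an ergodic process by exponential weighting is the method of Gy\"orfi and Lugosi (2002). Predictable weights have been used to stabilize variances (Luedtke and van der Laan, 2016; Hadad et al., 2021; Leiner et al., 2026) and to remove bias in adaptive regression (Deshpande et al., 2018). A mean of inverse standard deviations already occurs as the precision of such stabilized estimators, and in the combination test of Lehmacher and Wassmer (1999). Our telescoping updates are in the spirit of Gibbs and Cand\`es (2021) and Angelopoulos, Jordan and Tibshirani (2025). Our negative results use the conditional error function of adaptive clinical trials (Proschan and Hunsberger, 1995; M\"uller and Sch\"afer, 2004).

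In our problem there is no known design, the conditional variance of the score need not be estimable, and there are nuisance parameters. The main new tool is a deterministic inequality (Lemma \ref{path}), which gives validity and optimal length at the same time.

\section{GARCH models}

Let $q\ge1$, $p\ge0$ and $\theta=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)^\top$. The parameter space $\Theta$ is a compact subset of $(0,\infty)\times[0,\infty)^{p+q}$ on which $\sum_j\beta_j<1$. Put $\mathcal A_\theta(x)=\sum_i\alpha_ix^i$ and $\mathcal B_\theta(x)=1-\sum_j\beta_jx^j$. Our target is $\lambda^\top\theta$ for a fixed unit vector $\lambda$. Up to a constant factor, this covers the persistence $\sum\alpha_i+\sum\beta_j$.

We write $E_{t-1}$ for $E(\cdot\mid\mathcal F_{t-1})$ and $\av_B$ for the average over $t\in B$. Let
\[
\xi_t=(\eta_t^2-1,\ \eta_t)^\top,\qquad V_t=E_{t-1}\xi_t\xi_t^\top,\qquad
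v_t=\det V_t=E_{t-1}\eta_t^4-1-(E_{t-1}\eta_t^3)^2 .
\]
For each $n$, let $P_n$ be a law under which Definition 1 holds for $1\le t\le n$ with parameter $\theta_n$. We observe $X_1,\dots,X_n$. The sequence $(P_n)$ is called \emph{admissible} if it satisfies the following assumptions.
\begin{itemize}
\item[\bf C1:] $\theta_n\to\theta_0\in\operatorname{int}\Theta$, and $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ have no common root.
\item[\bf C2:] $\sup_{n,t}\|E_{t-1}\eta_t^4\,1\{|\eta_t|>x\}\|_\infty\to0$ as $x\to\infty$.
\item[\bf C3:] $v_t\ge c$ almost surely for all $n,t$, with a constant $c>0$.
\item[\bf C4:] The presample values of $X_t^2$ and $h_t$ in (\ref{garch}) are nonnegative, $\mathcal F_0$-measurable and $O_P(1)$. For some $s>0$, $\av_B|X_t|^s=O_P(1)$ for every nonrandom sequence of intervals $B\subset\{1,\dots,n\}$.
\end{itemize}
The constants in these assumptions need not be known. Since $v_t=0$ only for a two-point conditional law, C3 is a nondegeneracy condition. The second part of C4 follows from the first, with $s=2$, if
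\begin{equation}\label{stat}
\textstyle\sum_i\alpha_{0i}+\sum_j\beta_{0j}<1 .
\end{equation}
It also holds for a strictly stationary GARCH process with i.i.d.\ innovations, which has a fractional moment. Thus, apart from two-point laws, our setting contains that of Francq and Zako\"{\i}an (2004) and of Varga and Zempl\'eni (2012). A coverage statement for all admissible sequences is uniform over compact sets of identified interior parameters and over laws with common bounds in C2--C4.

Let $\sigma_t^2(\theta)$ be computed by the recursion in (\ref{garch}), with all presample values replaced by zero. The QMLE $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
\[
\sum_{t=1}^nl_t(\theta),\qquad l_t(\theta)=X_t^2/\sigma_t^2(\theta)+\log\sigma_t^2(\theta).
\]
We shall also need
\[
D_t(\theta)=\partial_\theta\log\sigma_t^2(\theta),\qquad D_t=D_t(\theta_n),\qquad
\xi_t(\theta)=\big(X_t^2/\sigma_t^2(\theta)-1,\ X_t/\sigma_t(\theta)\big)^\top .
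\]

Two kinds of admissible sequences serve as benchmarks.

\step{Stationary laws.} Here $P_n=P$ satisfies C1--C4, $(X_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, and Definition 1 holds for all $t\in\mathbb Z$ with the natural filtration. Let $\bar D_t$ be the version of $D_t$ computed from the infinite past, and put
\begin{equation}\label{info}
J=E\bar D_t\bar D_t^\top,\qquad I=E\,v_t^{-1}\bar D_t\bar D_t^\top,\qquad
\iota=\frac1{\lambda^\top I^{-1}\lambda}=\min_{\lambda^\top a=1}a^\top Ia .
\end{equation}
We call $\iota$ the \emph{efficient information}. For i.i.d.\ innovations with law $F$ we write $J(F)$, $I(F)$ and $\iota(F)$.

\step{Schedules.} Let $\theta_n=\theta_0$ satisfy C1 and (\ref{stat}), and let the presample values be zero. A \emph{schedule} $\cS$ consists of positive numbers $\pi_1,\dots,\pi_k$ with sum one and of laws $F_1,\dots,F_k$. Each $F_l$ has mean zero, variance one, a finite fourth moment and more than two support points. The sample is cut into $k$ segments, the $l$th ending at $\lfloor n(\pi_1+\dots+\pi_l)\rfloor$. The innovations are independent, with law $F_l$ on segment $l$.

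In an \emph{adaptive schedule}, $F_l$ is selected from a fixed finite set as a function of the observations before segment $l$. On the event that a given schedule is selected, the law coincides with the law of that schedule. Hence adaptive schedules are admissible too.

\section{Bootstrap methods}

\subsection{Weighted bootstrap}

Let $\tau_1,\dots,\tau_n$ be independent of the process. We take them either multinomial with parameters $(n;1/n,\dots,1/n)$, or i.i.d.\ and nonnegative with mean and variance one, for example Exp(1). Let $\hat\theta_n^*$ minimize $\sum_t\tau_tl_t(\theta)$ over $\Theta$. For $z>0$, the percentile interval of nominal level $2\Phi(z)-1$ joins the conditional $\Phi(-z)$ and $\Phi(z)$ quantiles of $\lambda^\top\hat\theta_n^*$. Define
\[
J_n=\frac1n\sum_{t=1}^nD_tD_t^\top,\qquad x_t=\lambda^\top J_n^{-1}D_t(\eta_t^2-1),\qquad S_n^2=\frac1n\sum_{t=1}^nx_t^2 .
\]
Thus $S_n^2$ is the sandwich variance at the true parameter.

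\begin{theorem}\label{qmle}
For every admissible sequence,
\[
\sqrt n(\hat\theta_n-\theta_n)=J_n^{-1}\frac1{\sqrt n}\sum_{t=1}^nD_t(\eta_t^2-1)+o_P(1)=O_P(1),
\]
and the endpoints of the percentile interval are
\begin{equation}\label{sand}
\lambda^\top\hat\theta_n\pm zS_n/\sqrt n+o_P(n^{-1/2}).
\end{equation}
\end{theorem}

So the bootstrap behaves as usual. The difficulty is that $S_n$ may remain random in the limit and depend on the estimation error.

\begin{theorem}\label{fail}
Let $\theta_0$ satisfy C1 and (\ref{stat}), and let $z>0$, $k\ge2$ and $\epsilon>0$. There is an adaptive schedule with $k$ segments, using only the normal law and standardized Student laws with more than four degrees of freedom, with the following property. Every interval $\mathcal C_n$ whose endpoints satisfy (\ref{sand}) under all nonadaptive schedules has
\[
\limsup_{n\to\infty}P_n(\lambda^\top\theta_0\in\mathcal C_n)\le(2\Phi(z)-1)^k+\epsilon .
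\]
\end{theorem}

One change of law at mid-sample can therefore almost double a nominal error of 5\%. Changing the resampling scheme cannot help, as long as it reproduces (\ref{sand}) for independent innovations.

\subsection{Predictable weights}

Put $m=\lfloor\sqrt n\rfloor$, $N=\lfloor n/m\rfloor-1$ and $B_j=\{jm+1,\dots,(j+1)m\}$ for $1\le j\le N$. Let $\av$ denote the average over the union of these blocks. Choose integers $K=K_n\to\infty$ and $T=T_n$ with
\[
K^6=o(T),\qquad T=n^{o(1)} .
\]
Let $[x]_K$ be the projection of a vector $x$ onto the centered ball of radius $K$. Put $e=(1,0)^\top$ and $\Pi=\mathrm{Id}-\lambda\lambda^\top$.

A \emph{rule} is a map from some $\mathbb R^r$ to $[0,\infty)\times\mathbb R$ with rational values, which is constant on each of finitely many dyadic cubes and on the complement of their union. Fix an enumeration $f_1=0,f_2,\dots$ of the rules, and put $f_{it}=[f_i(X_{t-1},\dots,X_{t-r})]_K$, with zeros for presample values. The construction has four steps.

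\begin{enumerate}
\item Compute the QMLE $\tilde\theta$ from $X_1,\dots,X_m$. For $t>m$ put $d_t=[D_t(\tilde\theta)]_K$ and $y_t=[\xi_t(\tilde\theta)]_K$. Set $a_1=\lambda$ and $u_1=0$, and carry out steps 2 and 3 for $j=1,\dots,N$.
\item For $t\in B_j$ and $w\in\mathbb R^2$ let
\[
\ell_t(w)=(a_j^\top d_t)^2\{(w^\top y_t)^2-2e^\top w\}.
\]
Let $w_t$ be the mean of $f_{1t},\dots,f_{Kt}$, with the weight of $f_{it}$ proportional to $\exp\{-m^{-1/2}\sum_{t'\in B_j,\,t'<t}\ell_{t'}(f_{it'})\}$. Put
\[
g_t=u_j\,(a_j^\top d_t)\,w_t .
\]
\item At the end of the block define $a_{j+1}$ and $u_{j+1}\ge0$ by
\begin{align}
a_{j+1}&=a_j-\tfrac TN\,\Pi\,\av_{B_j}(e^\top g_t)d_t,\label{upa}\\
u_{j+1}^2&=\big\{u_j^2+\tfrac TN\big(1-\av_{B_j}(g_t^\top y_t)^2\big)\big\}^+ .\label{upu}
\end{align}
\item Compute
\[
H_n=\av\,(e^\top g_t)\lambda^\top d_t,\qquad
\hat\psi_n=\lambda^\top\hat\theta_n+H_n^{-1}\av\,g_t^\top\xi_t(\hat\theta_n).
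\]
The interval is $\hat\psi_n\pm z/(\sqrt nH_n)$. If $H_n\le0$, define it arbitrarily.
\end{enumerate}

The weights $g_t$ are predictable. Step 2 searches for an efficient weighting of the two moment conditions. Update (\ref{upa}) cancels the accumulated sensitivity to the nuisance parameters. Update (\ref{upu}) steers the quadratic variation of the weighted score to a value fixed in advance. We call $H_n$ the \emph{precision} of the interval.

\begin{theorem}\label{valid}
For every admissible sequence, $P_n(H_n>0)\to1$, both $H_n$ and $1/H_n$ are $O_P(1)$, and
\[
\sqrt n\,H_n(\hat\psi_n-\lambda^\top\theta_n)\xrightarrow[n\to\infty]{d}N(0,1).
\]
\end{theorem}

Neither $H_n$ nor any sample information matrix is required to converge.

\section{Precision and optimality}

For a schedule $\cS$ put
\[
H(\cS)=\sum_{l=1}^k\pi_l\sqrt{\iota(F_l)} .
\]

\begin{theorem}\label{prec}
Under a stationary law, $H_n\to\sqrt\iota$ in probability. Under a schedule $\cS$, $H_n\to H(\cS)$ in probability. Under an adaptive schedule, $H_n-H(\cS)\to0$ in probability, where $\cS$ is the schedule actually selected.
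\end{theorem}

For a stationary law, the Cauchy--Schwarz inequality gives
\[
1/\iota\le E\,v_t(\lambda^\top J^{-1}\bar D_t)^2\le E(\eta_t^2-1)^2(\lambda^\top J^{-1}\bar D_t)^2 .
\]
The right side is the limit of $S_n^2$. In this case, then, the new interval is asymptotically no longer than the weighted bootstrap interval. For i.i.d.\ innovations with zero skewness the two lengths agree.

We now compare it with all competitors. A lower confidence bound $\underline\psi_n$ is a function of $X_1,\dots,X_n$ and possibly of an independent randomization. For $z\in\mathbb R$, call it \emph{valid at level} $\Phi(z)$ if
\[
\liminf_{n\to\infty}P_n(\underline\psi_n\le\lambda^\top\theta_n)\ge\Phi(z)
\]
for every admissible sequence. It may be conservative, and it need not come from an asymptotically normal estimator. Its accuracy is the probability of excluding a nearby false value,
\[
\mathcal E_n=P_n\big(\underline\psi_n>\lambda^\top\theta_0-\delta/\sqrt n\big),\qquad\delta>0 .
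\]
Upper bounds are covered by changing the sign of $\lambda$. Let $\cS_l$ be the schedule that agrees with $\cS$ on the first $l$ segments and keeps the law $F_l$ afterwards. Thus $\cS_1$ has i.i.d.\ innovations and $\cS_k=\cS$.

\begin{theorem}\label{opt}
Let $\underline\psi_n$ be valid at level $\Phi(z)$, and fix $\delta>0$.
\begin{itemize}
\item[(a)] Under a stationary law, $\limsup\mathcal E_n\le\Phi(\delta\sqrt\iota-z)$.
\item[(b)] Let $\cS$ be a schedule with $k$ segments. Suppose that $\liminf\mathcal E_n\ge\Phi(\delta H(\cS_l)-z)$ under $\cS_l$ for every $l<k$. Then, under $\cS$,
\[
\limsup\mathcal E_n\le\Phi(\delta H(\cS)-z).
\]
\end{itemize}
\end{theorem}

By Theorems \ref{valid} and \ref{prec}, the bound $\hat\psi_n-z/(\sqrt nH_n)$ is valid and attains all these limits simultaneously. It is therefore optimal when there is no break. Among the valid bounds that are optimal without breaks it is optimal with one break, and so on.

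If the schedule were known in advance, the relevant quantity would be the pooled information, which by (\ref{info}) satisfies
\[
\min_{\lambda^\top a=1}a^\top\Big(\sum_l\pi_lI(F_l)\Big)a\ \ge\ \sum_l\pi_l\,\iota(F_l)\ \ge\ H(\cS)^2 .
\]
The last inequality is strict unless all $\iota(F_l)$ are equal. Hence a valid bound that is efficient for i.i.d.\ innovations cannot attain the pooled information after even one break in $\iota$. This loss occurs although the innovations are then independent. It is caused by the possibility that the break was a reaction to the data.

\section{Conclusions}

The weighted bootstrap is not valid over the semi-strong model C1--C4. Predictable weights restore validity without first-order loss in the stationary ergodic case. For piecewise i.i.d.\ innovations and persistence below one, their precision is the mean of the square root of the efficient information, and it is unimprovable in the sense of Theorem \ref{opt}.

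The results are asymptotic, and we have not studied the choice of $K$ and $T$ in finite samples. Boundary parameters, explosive processes and infinite fourth moments of the innovations are not covered.

\section{Appendix}

Throughout, $(P_n)$ is admissible, $n$ is large, and $c,C$ are positive nonrandom constants that may change from line to line. We may assume $s\le1$. A \emph{long interval} is a nonrandom sequence of intervals $B\subset\{1,\dots,n\}$ with $|B|\ge m$. By C2 and C3, the eigenvalues of $V_t$ lie in $[c,C]$. We use two standard facts.

\begin{itemize}
\item[\bf M1:] For adapted $U_t\ge0$, $\sum E_{t-1}U_t=O_P(b_n)$ implies $\sum U_t=O_P(b_n)$. For martingale differences, $\sum E_{t-1}U_t^2=O_P(b_n^2)$ implies $\sum U_t=O_P(b_n)$. The same holds with $o_P$. (Stop before the predictable sum exceeds its bound and apply Markov's inequality.)
\item[\bf M2:] Let $c_t\in\mathbb R^2$ be predictable, with $\av_B|c_t|^2=O_P(1)$ and $\max_B|c_t|^2=o_P(|B|)$. By C2, the array $|B|^{-1/2}c_t^\top\xi_t$ satisfies the conditional Lindeberg condition. Hence its largest term in absolute value is $o_P(1)$, and $\av_B(c_t^\top\xi_t)^2=\av_Bc_t^\top V_tc_t+o_P(1)$. If the last average converges in probability to a constant, the sum of the array is asymptotically centered normal with that variance (Hall and Heyde, 1980, Theorem 2.23 and Corollary 3.1).
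\end{itemize}

Put $r_t(\theta)=h_t/\sigma_t^2(\theta)$, so that $\partial r_t=-r_tD_t(\theta)$. The first lemma adapts the estimates of Francq and Zako\"{\i}an (2004) to C4.

\begin{lemma}\label{env}
There are $\rho<1$, $L\ge1$, a closed ball $\mathcal U\subset\operatorname{int}\Theta$ around $\theta_0$ and predictable $G_t\ge1$ such that $\av_BG_t^8=O_P(1)$ for every long interval, and:
\begin{itemize}
\item[(a)] On $\mathcal U$, the functions $r_t$, $r_t^{1/2}$, $1/r_t$, $\log r_t$ and their derivatives up to order three are bounded by $G_t$. Also $0\le r_t(\theta_n)-1\le\rho^tG_t$.
\item[(b)] On the convex hull of $\Theta$, $h_t$, $\sigma_t^2$ and $|\partial\sigma_t^2|$ are at most $G_t^L$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Write $1/\mathcal B_\theta(x)=\sum_k\varphi_kx^k$. This function is bounded on a disc of radius greater than one, uniformly over the convex hull of $\Theta$. Thus $\varphi_k+|\partial\varphi_k|\le C\rho^k$ for some $\rho<1$. We have $h_t=\sigma_t^2(\theta_n)+R_t(\theta_n)$, where the presample contribution $R_t\ge0$ satisfies
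\begin{equation}\label{pre}
R_t+|\partial R_t|\le C_0\rho^t
\end{equation}
with an $\mathcal F_0$-measurable $C_0=O_P(1)$. With zeros for presample observations, put $Y_t=1+\sum_{i\le q}X_{t-i}^2$ and write
\[
\sigma_t^2(\theta)=\sum_{k=0}^{t-1}c_{tk}(\theta),\qquad
c_{tk}=\varphi_k\Big(\omega+\sum_i\alpha_iX_{t-k-i}^2\Big)\le C\rho^kY_{t-k}.
\]
Let $\epsilon=s/64$. Since $\min(1,x)\le x^\epsilon$, we get $c_{tk}/\sigma_t^2\le C\rho^{k\epsilon}Y_{t-k}^\epsilon$.

Each $c_{tk}$ is a polynomial in $\theta$ of degree at most $k+1$ with nonnegative coefficients, and all coordinates of $\theta_0$ are positive. So, if $\mathcal U$ is small and $\theta,\theta'\in\mathcal U$, then $c_{tk}(\theta')$ and the derivatives of $c_{tk}$ at $\theta$ up to order three are at most $C\rho^{-k\epsilon/2}c_{tk}(\theta)$. Hence $\sigma_t^2(\theta')/\sigma_t^2(\theta)$ and $|\partial^i\sigma_t^2|/\sigma_t^2$, $i\le3$, are at most $C\Gamma_t$, where
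\[
\Gamma_t=\sum_{k=0}^{t-1}\rho^{k\epsilon/2}Y_{t-k}^\epsilon .
\]
Moreover $\sum_k\rho^kY_{t-k}\le\Gamma_t^{1/\epsilon}$. This proves (a) and (b) with $G_t=C(1+C_0)\Gamma_t^4$ and $L=1/\epsilon$.

By Jensen's inequality, $\Gamma_t^{32}\le C\sum_k\rho^{k\epsilon/2}Y_{t-k}^{s/2}$. In the average over $B$, the lags $k\le m$ involve only observations from one interval of length at most $3|B|$, and contribute $O_P(1)$ by C4. The other lags contribute $\rho^{m\epsilon/2}O_P(n)$. $\Box$

\medskip
By (b), every bounded Lipschitz function $f$ satisfies, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{hold}
|f(r_t(\theta))-f(r_t(\theta'))|\le C\min(1,G_t^{2L}|\theta-\theta'|)\le CG_t|\theta-\theta'|^{1/(2L)} .
\end{equation}
One such function is $\chi(x)=\min\{1,(1/x-1)^2\}$. The next lemma takes the place of the ergodic theorem in the identification argument.

\begin{lemma}\label{ident}
For every long interval and every $\epsilon>0$, the smallest eigenvalue of $J_B=\av_BD_tD_t^\top$ and the infimum of $\av_B\chi(r_t(\theta))$ over $\{\theta\in\Theta:|\theta-\theta_0|\ge\epsilon\}$ have $O_P(1)$ reciprocals.
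\end{lemma}

\noindent\textbf{Proof.} Put $\Lambda_B=\av_B\min(1,h_t^{-2})$. Then $1\ge\Lambda_B\ge(\av_BG_t)^{-2L}$, so $1/\Lambda_B=O_P(1)$.

\step{(I.) One linear form.} Let $\Xi_t=c_0+\sum_{i=1}^{t-1}c_iX_{t-i}^2$, with fixed coefficients that are not all zero. We claim that, with a nonrandom $c>0$ depending on them,
\begin{equation}\label{form}
\av_B\min(1,\Xi_t^2/h_t^2)\ge c\Lambda_B-o_P(1).
\end{equation}
This is clear if only $c_0\ne0$. Otherwise let $k\ge1$ be the first positive index with $c_k\ne0$. For $t>k$ we have $\Xi_t=c_kh_{t-k}(\eta_{t-k}^2-y)$ with an $\mathcal F_{t-k-1}$-measurable $y$.

There is $c>0$ such that $P(|\eta_t^2-y|\ge c\mid\mathcal F_{t-1})\ge c$ for all real $y$. Otherwise a sequence of conditional laws of $\eta_t^2$ would concentrate at a point, and by C2 their variances would tend to zero, contradicting C3. The coordinates of $\theta_n$ are bounded away from zero, so termwise comparison in (\ref{garch}) gives $h_{t+1}\le C(1+\eta_t^2)h_t$. Therefore $E(h_t\mid\mathcal F_{t-k-1})\le(2C)^kh_{t-k}$.

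By Markov's inequality, for some $c'>0$ the event $\{|\Xi_t|\ge c'h_t\}$ has conditional probability at least $c/2$ given $\mathcal F_{t-k-1}$. Its indicators, centered by these probabilities, are uncorrelated at lags greater than $k$. Chebyshev's inequality gives (\ref{form}).

\step{(II.) One direction or one parameter.} Let $a\ne0$ and $\theta\ne\theta_0$. Up to $O(\rho^t)$, both $a^\top\partial\sigma_t^2(\theta_0)$ and $\sigma_t^2(\theta)-\sigma_t^2(\theta_0)$ have the form $\Xi_t$. Their coefficients are the derivatives, respectively the increments, of $\omega/\mathcal B_\theta(1)$ and of the coefficients of $\mathcal A_\theta/\mathcal B_\theta$.

These coefficients do not all vanish. If they did, the derivatives or increments $\dot{\mathcal A},\dot{\mathcal B}$ of the two polynomials would satisfy $\dot{\mathcal A}\mathcal B_{\theta_0}=\mathcal A_{\theta_0}\dot{\mathcal B}$. By C1, $\mathcal B_{\theta_0}$ would divide $\dot{\mathcal B}$. Since $\deg\mathcal B_{\theta_0}=p$ and $\dot{\mathcal B}(0)=0$, this forces $\dot{\mathcal B}=0$, then $\dot{\mathcal A}=0$, and finally $\dot\omega=0$.

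By Lemma \ref{env}, $a^\top D_t$ and $1/r_t(\theta)-1$ differ from the corresponding $\Xi_t/h_t$ by at most $C(\rho^t+|\theta_n-\theta_0|)$ times a fixed power of $G_t$. As in (\ref{hold}), this changes the average in (\ref{form}) by $o_P(1)$. Hence
\begin{equation}\label{pointwise}
a^\top J_Ba\ge c(a)\Lambda_B-o_P(1),\qquad \av_B\chi(r_t(\theta))\ge c(\theta)\Lambda_B-o_P(1).
\end{equation}

\step{(III.) Uniformity.} By (\ref{hold}), the triple $(J_B,\av_B\chi(r_t(\cdot)),\Lambda_B)$ is tight, with the second component in $C(\Theta)$. For any subsequential limit law, each inequality in (\ref{pointwise}), without its error term, defines a closed set of probability one. So all of them hold simultaneously on the support of that law. The limit of $\Lambda_B$ is almost surely positive. Thus, almost surely, the limit matrix is positive definite and the limit function is positive off $\theta_0$. Compactness completes the proof. $\Box$

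\begin{lemma}\label{erg}
Let $B$ be a long interval. Under a stationary law, $J$ and $I$ are finite and positive definite, and $\av_Bc_tD_tD_t^\top\to Ec_t\bar D_t\bar D_t^\top$ in probability for every bounded $c_t=c(X_{t-1},X_{t-2},\dots)$. Under a schedule, $J_B\to J(F_l)$ in probability if $B$ lies in segment $l$.
\end{lemma}

\noindent\textbf{Proof.} In the stationary case, C4 and the ergodic theorem give $E|X_t|^s<\infty$. So $\sigma_t^2$ and its gradient differ from their infinite-past versions by at most $C_1\rho^t$, with an almost surely finite $C_1$. Thus $|D_t-\bar D_t|\le CC_1\rho^tG_t$, and $\av_B|\bar D_t|^8=O_P(1)$. The ergodic theorem gives $E|\bar D_t|^8<\infty$ and the stated convergence. Lemma \ref{ident} gives definiteness.

For a schedule, drive a stationary solution $\bar X_t$ with innovation law $F_l$ by the same innovations from the start $t_0$ of the segment. Subtracting the recursions and using (\ref{stat}), we find that $E|X_t^2-\bar X_t^2|$ decays geometrically in $t-t_0$ within the segment. So do the $L^1$ distances of $\sigma_t^2(\theta_0)$ and its gradient from their stationary versions. Hence $\av_B\min(1,|D_t-\bar D_t|)=o_P(1)$. The eighth moment bounds improve this to $\av_B|D_t-\bar D_t|^2=o_P(1)$, and the ergodic theorem applies. $\Box$

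\step{Proof of Theorem \ref{qmle}.} Let $B=\{1,\dots,n\}$. Steps (I.) and (II.) also apply with $\tau_t\equiv1$, and in that case also with $B=\{1,\dots,m\}$.

The weights have mean one, and their covariance matrix is at most the identity. Together with M1, this shows that for predictable $c_t$ with $\av_Bc_t^2=O_P(1)$,
\begin{equation}\label{lln}
\av_B\tau_tc_t=\av_Bc_t+O_P(|B|^{-1/2}),\qquad \av_B\tau_t\eta_t^2c_t=\av_Bc_t+O_P(|B|^{-1/2}).
\end{equation}

\step{(I.) Consistency.} Up to a term free of $\theta$, the averaged criterion is
\[
\mathcal Q(\theta)=\av_B\tau_t\{\eta_t^2(r_t(\theta)-1)-\log r_t(\theta)\},
\]
and $\mathcal Q(\theta_n)=o_P(1)$ by Lemma \ref{env}(a). For $M\ge2$ put $\bar r_t=\min(r_t,M)$. With $c,C$ independent of $M$, we have $\bar r_t-1-\log\bar r_t\ge c\chi(r_t)$ and $\log^+(r_t/M)\le CM^{-1/L}G_t$. Hence
\[
\mathcal Q(\theta)\ge\av_B\tau_t(\eta_t^2-1)(\bar r_t-1)+c\,\av_B\tau_t\chi(r_t)-CM^{-1/L}\av_B\tau_tG_t .
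\]
Apply (\ref{lln}) on a finite net of $\Theta$, and (\ref{hold}) between its points. Uniformly in $\theta$, the first term is $o_P(1)$ and the second is $c\av_B\chi(r_t)+o_P(1)$. Lemma \ref{ident}, with $M$ large, now gives $\hat\theta_n^*\to\theta_0$ in probability.

\step{(II.) Expansion.} We have $\partial\mathcal Q(\theta_n)=\av_B\tau_t(1-\eta_t^2r_t(\theta_n))D_t$. Since $\max_BG_t=O_P(|B|^{1/8})$, we have $\sum_B\rho^tG_t^2=O_P(|B|^{1/4})$. So replacing $r_t(\theta_n)$ by one costs $o_P(|B|^{-1/2})$. By (\ref{lln}),
\[
\partial^2\mathcal Q(\theta_n)=\av_B\{\partial^2r_t-\partial^2\log r_t\}(\theta_n)+o_P(1)=J_B+o_P(1),
\]
and the third derivatives are $O_P(1)$ uniformly on $\mathcal U$. The first-order condition and Lemma \ref{ident} give
\[
\hat\theta_n^*-\theta_n=J_B^{-1}\av_B\tau_tD_t(\eta_t^2-1)+o_P(|B|^{-1/2})=O_P(|B|^{-1/2}).
\]
This proves the first assertion, and also $\tilde\theta-\theta_n=O_P(m^{-1/2})$.

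\step{(III.) The bootstrap law.} By subtraction,
\[
\sqrt n\lambda^\top(\hat\theta_n^*-\hat\theta_n)=n^{-1/2}\sum_t(\tau_t-1)x_t+o_P(1).
\]
Apply M1 and M2 to fixed linear combinations of $D_t(\eta_t^2-1)$, and use C3 and Lemma \ref{ident}. We find that $S_n$ and $1/S_n$ are $O_P(1)$, that $\max|x_t|=o_P(\sqrt n)$, and that $\bar x=\av_Bx_t=o_P(1)$. For i.i.d.\ weights the displayed sum has conditionally independent terms. For multinomial weights it is a sum of $n$ independent draws from the numbers $x_t-\bar x$. In both cases Lindeberg's theorem shows that the conditional law of the right side, divided by $S_n$, converges in probability to $N(0,1)$. This gives (\ref{sand}). $\Box$

\step{Proof of Theorem \ref{fail}.} Put $\Sigma(F)=(E_F\eta^4-1)J(F)$.

\step{(I.) Choice of the laws.} Couple standardized Student innovations $\eta_t^{(\nu)}$ so that they converge in $L^2$ to $\eta_t^{(4)}$ as $\nu\downarrow4$. By (\ref{stat}), the stationary solutions satisfy
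\[
E|h_t^{(\nu)}-h_t^{(4)}|\le CE|(\eta_t^{(\nu)})^2-(\eta_t^{(4)})^2|\to0 .
\]
Hence $\bar D_t^{(\nu)}\to\bar D_t^{(4)}$ in probability. For $a\ne0$, the variable $a^\top\bar D_t^{(4)}$ is not almost surely zero. Indeed, its numerator is a nonzero linear form as in Lemma \ref{ident}, which is either constant or a nonconstant affine function of the most recent squared innovation that enters it. By Fatou's lemma, the smallest eigenvalue of $J$ stays away from zero as $\nu\downarrow4$. The fourth moment tends to infinity, and so does the smallest eigenvalue of $\Sigma$.

Let $F_0=N(0,1)$ and $\epsilon'>0$. We can now choose Student laws $F_1,\dots,F_k$ successively, so that $\Sigma(F_j)\ge(k/\epsilon')\Sigma(F_i)$ as quadratic forms whenever $0\le i<j$.

\step{(II.) Nonadaptive schedules.} Let $\mathcal R_j$ be the schedule with $k$ equal segments and laws $F_1,\dots,F_j,F_0,\dots,F_0$. Let $\Psi_l$ be the sum of $n^{-1/2}D_t(\eta_t^2-1)$ over segment $l$. By Lemma \ref{erg} and M2, the $\Psi_l$ are asymptotically independent centered normal vectors, with covariance $\Sigma(F)/k$ on a segment with law $F$. Under $\mathcal R_j$, the vector $J_n^{-1}\lambda$ has a nonrandom limit $c_j\ne0$, and $S_n^2$ converges to the limit variance of $c_j^\top\sum_l\Psi_l$. Define
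\[
Z_j=c_j^\top\Psi_j\big/\sqrt{c_j^\top\Sigma(F_j)c_j/k},
\]
a function of the observations in the first $j$ segments.

Under $\mathcal R_j$, the variables $Z_1,\dots,Z_j$ are asymptotically independent and standard normal. Jointly with them, $\sqrt n\lambda^\top(\hat\theta_n-\theta_0)/S_n$ is asymptotically standard normal, with correlation at least $(1+\epsilon')^{-1/2}$ with $Z_j$. If $\epsilon'$ is small enough, (\ref{sand}) gives
\[
\limsup P_{\mathcal R_j}(|Z_j|>z,\ \lambda^\top\theta_0\in\mathcal C_n)\le\epsilon/k .
\]

\step{(III.) The adaptive schedule.} Use $F_1,F_2,\dots$ in turn up to the first $j$ with $|Z_j|>z$, and use $F_0$ afterwards. On the event that this first index is $j$, the law coincides with that of $\mathcal R_j$. With $\pi=2\Phi(z)-1$, the probability of this event tends to $\pi^{j-1}(1-\pi)$. So the lower limit of the probability of noncoverage is at least
\[
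\sum_{j=1}^k\{\pi^{j-1}(1-\pi)-\epsilon/k\}=1-\pi^k-\epsilon .\qquad\Box
\]

We turn to the new interval. The information in block $j$, computed in hindsight with the best of the first $K$ rules, is
\begin{gather*}
\iota_j=\min\Big\{K,\ \max_{i\le K}\inf_{\lambda^\top a=1}a^\top I_{ji}\,a\Big\},\\
I_{ji}=\av_{B_j}\{2e^\top f_{it}-(f_{it}^\top y_t)^2\}d_td_t^\top .
\end{gather*}
Since $f_1=0$, we have $\iota_j\ge0$.

\begin{lemma}\label{path}
For large $n$ and every data sequence, with bounds and $o(1)$ terms that do not depend on the data:
\begin{itemize}
\item[(a)] $\max_t|g_t|\le n^{o(1)}$ and $\av(e^\top g_t)d_t=H_n\lambda+o(1)$;
\item[(b)] $\av(g_t^\top y_t)^2=1-u_{N+1}^2/T$;
\item[(c)] $H_n\ge\frac1{2N}\sum_ju_j\iota_j-o(1)$;
\item[(d)] $H_n\ge\frac1N\sum_j\sqrt{\iota_j}-o(1)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} Put $\mu=T/N$ and
\[
M_j=\av_{B_j}(e^\top w_t)d_td_t^\top,\qquad Q_j=\av_{B_j}(a_j^\top d_t)^2(w_t^\top y_t)^2 .
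\]
The matrix $M_j$ is positive semidefinite with norm at most $K^3$. By (\ref{upu}), $u_j^2\le T$. By (\ref{upa}), $\lambda^\top a_j=1$, so $\Pi a_j=a_j-\lambda$.

\step{(I.) Bounds and telescoping.} From (\ref{upa}),
\begin{equation}\label{energy}
|a_{j+1}|^2-|a_j|^2=-2\mu u_j(a_j-\lambda)^\top M_ja_j+\mu^2u_j^2|\Pi M_ja_j|^2 .
\end{equation}
Use $2\lambda^\top M_ja_j\le\lambda^\top M_j\lambda+a_j^\top M_ja_j$, together with $|M_ja_j|^2\le K^3a_j^\top M_ja_j$ and $\mu u_jK^3\le1$. The right side of (\ref{energy}) is then at most $\mu u_jK^3$. Hence $|a_j-\lambda|^2=|a_j|^2-1\le T^{3/2}K^3$. It follows that $|g_t|$ and $Q_j$, as well as $|\ell_t(w)|$ for $|w|\le K$, are at most $n^{o(1)}$. Summing (\ref{upa}), we get
\[
|\Pi\av(e^\top g_t)d_t|=|a_{N+1}-\lambda|/T\le(K^6/T)^{1/4}\to0,
\]
which proves (a). Since $\mu Q_j\le1$, the positive part in (\ref{upu}) is inactive, and
\begin{equation}\label{urec}
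u_{j+1}^2-u_j^2=\mu(1-u_j^2Q_j).
\end{equation}
Summation gives (b).

\step{(II.) Comparison with the best rule.} Note that $H_n=N^{-1}\sum_ju_j\lambda^\top M_ja_j$. Sum (\ref{energy}), use $|a_{N+1}|\ge1=|a_1|$ and divide by $2T$. This gives
\[
H_n\ge\frac1N\sum_ju_j\,a_j^\top M_ja_j-o(1).
\]
For convex losses with range of length $R$, exponential weighting of $K$ experts at rate $m^{-1/2}$ has, over $m$ rounds, total loss within $\sqrt m(\log K+R^2/8)$ of that of the best expert (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore
\[
Q_j-2a_j^\top M_ja_j=\av_{B_j}\ell_t(w_t)\le-\max_{i\le K}a_j^\top I_{ji}a_j+m^{-1/2}n^{o(1)} .
\]
The maximum is at least $\iota_j$. Consequently
\begin{equation}\label{half}
H_n\ge\frac1{2N}\sum_ju_j(Q_j+\iota_j)-o(1),
\end{equation}
and (c) follows.

\step{(III.) The square root.} Let $\Upsilon(x)=2\sqrt{x+K^{-4}}$. Then $\Upsilon'(u^2)\ge1/(u+K^{-2})$, $u^2\Upsilon'(u^2)\le u$ and $|\Upsilon''|\le K^6$. Taylor's formula and (\ref{urec}) give
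\[
\Upsilon(u_{j+1}^2)-\Upsilon(u_j^2)\ge\mu\Big(\frac1{u_j+K^{-2}}-u_jQ_j\Big)-\mu^2n^{o(1)} .
\]
The left sides sum to at most $2\sqrt T$. Dividing by $T$, we obtain
\[
\frac1N\sum_ju_jQ_j\ge\frac1N\sum_j\frac1{u_j+K^{-2}}-o(1).
\]
Insert this in (\ref{half}). By the inequality of arithmetic and geometric means and $\iota_j\le K$,
\[
\frac12\Big(\frac1{u_j+K^{-2}}+u_j\iota_j\Big)\ge\sqrt{\iota_j}-\frac1{2K} .
\]
This proves (d). $\Box$

\step{Proof of Theorem \ref{valid}.} The proof has four steps.

\step{(I.) The pilot estimate and the truncation are negligible.} Let $B\subset\{m+1,\dots,n\}$ be a long interval. Note that $\xi_t(\theta)=(\eta_t^2r_t(\theta)-1,\ \eta_tr_t(\theta)^{1/2})^\top$. When $\tilde\theta\in\mathcal U$, Lemma \ref{env} gives
\begin{align*}
|d_t-D_t|&\le CG_t|\tilde\theta-\theta_n|+G_t^2/K,\\
|y_t-[\xi_t]_K|&\le C(1+\eta_t^2)G_t(|\tilde\theta-\theta_n|+\rho^m).
\end{align*}
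Hence $\av_B|d_t-D_t|^2=o_P(1)$ and $\av_B|y_t-[\xi_t]_K|=O_P(m^{-1/2})$.

Let $c_t\in\mathbb R^2$ be predictable, with a nonrandom bound $n^{o(1)}$. In $\av_B(c_t^\top y_t)^2$ replace $y_t$ by $[\xi_t]_K$, and then replace each term by its conditional mean. Each replacement costs $n^{o(1)}O_P(m^{-1/2})$. By C2, $E_{t-1}[\xi_t]_K[\xi_t]_K^\top-V_t\to0$ uniformly. The eigenvalues of $V_t$ are bounded below, so
\begin{equation}\label{qv}
\av_B(c_t^\top y_t)^2=(1+o_P(1))\,\av_Bc_t^\top V_tc_t+o_P(1).
\end{equation}
Take $c_t=(a^\top d_t)f_{it}$ with fixed $a$ and $i$, and polarize. Along every nonrandom sequence of blocks $j=j(n)$,
\begin{equation}\label{block}
I_{ji}=\av_{B_j}\{2e^\top f_{it}-f_{it}^\top V_tf_{it}\}D_tD_t^\top+o_P(1).
\end{equation}

\step{(II.) Bounds for the precision.} By (\ref{qv}) with $c_t=g_t$ and Lemma \ref{path}(b), $\av|g_t|^2=O_P(1)$. The Cauchy--Schwarz inequality gives $H_n=O_P(1)$.

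For the constant rule $f_i=ce$ with a small rational $c>0$, the expression in braces in (\ref{block}) is at least $c$. Since $\lambda^\top a=1$ implies $|a|\ge1$, Lemma \ref{ident} gives $1/\iota_{j(n)}=O_P(1)$ along every sequence of blocks. Thus for every $\epsilon>0$ there is $c_\epsilon>0$ with $\limsup_n\max_jP_n(\iota_j<c_\epsilon)\le\epsilon$. Apply Markov's inequality to the proportion of blocks with $\iota_j<c_\epsilon$. It shows that the averages of $\iota_j$ and of $\sqrt{\iota_j}$ over any nonempty nonrandom sets of blocks are bounded away from zero in probability. By Lemma \ref{path}(d), so is $H_n$.

\step{(III.) The quadratic variation converges.} Let $0<\epsilon<1/2$ and suppose that $u_{N+1}^2>2\epsilon T$. Since $u_j^2$ rises by at most $T/N$ in one step, $u_j^2\ge\epsilon T$ for the last $\lfloor\epsilon N\rfloor$ blocks. Lemma \ref{path}(c) then gives
\[
H_n\ge\frac{\sqrt{\epsilon T}}{2N}\sum_{j>N-\lfloor\epsilon N\rfloor}\iota_j-o(1).
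\]
By (II.), the right side tends to infinity in probability, while $H_n=O_P(1)$. Hence $u_{N+1}^2/T=o_P(1)$. Lemma \ref{path}(b) and (\ref{qv}) now give $\av g_t^\top V_tg_t\to1$ in probability. As $Nm/n\to1$, M2 yields
\begin{equation}\label{clt}
\sqrt n\,\av g_t^\top\xi_t\xrightarrow{d}N(0,1).
\end{equation}

\step{(IV.) The error of the QMLE cancels.} For $t>m$ and $\hat\theta_n\in\mathcal U$, Lemma \ref{env} gives
\[
\xi_t(\hat\theta_n)=\xi_t-(\eta_t^2,\eta_t/2)^\top D_t^\top(\hat\theta_n-\theta_n)+\varrho_t,
\]
where $|\varrho_t|\le C(1+\eta_t^2)G_t^2(|\hat\theta_n-\theta_n|^2+\rho^m)$. Thus $\av g_t^\top\varrho_t=n^{o(1)}O_P(1/n)$. The vectors $(\eta_t^2,\eta_t/2)^\top-e$ are martingale differences. By M1, (I.), (II.) and Lemma \ref{path}(a),
\[
\av\{g_t^\top(\eta_t^2,\eta_t/2)^\top\}D_t=\av(e^\top g_t)d_t+o_P(1)=H_n\lambda+o_P(1).
\]
Since $\hat\theta_n-\theta_n=O_P(n^{-1/2})$, we conclude that
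\[
H_n(\hat\psi_n-\lambda^\top\theta_n)=\av g_t^\top\xi_t+o_P(n^{-1/2}).
\]
Together with (\ref{clt}), this proves the theorem. $\Box$

\step{Proof of Theorem \ref{opt}.} We treat a stationary law as having one segment, with $\pi_1=1$. Part (a) is then the case $k=1$ of the argument below.

\step{(I.) Local perturbations.} Let $P$ be a stationary law or the law of a schedule, and fix $b\in\mathbb R^{p+q+1}$. Let $h_t'$ follow the recursion (\ref{garch}) for $t\ge1$, with parameter $\theta_0+b/\sqrt n$ and unchanged presample values. Put $\gamma_t=h_t'/h_t-1$. By Lemma \ref{env} and (\ref{pre}),
\[
|\gamma_t|\le CG_tn^{-1/2},\qquad|\gamma_t-n^{-1/2}b^\top D_t|\le CG_t^2(n^{-1}+\rho^tn^{-1/2}).
\]
So, under $P$,
\begin{equation}\label{gam}
\max_t|\gamma_t|=O_P(n^{-3/8}),\qquad\sum_t(\gamma_t-n^{-1/2}b^\top D_t)^2=o_P(1).
\end{equation}
The symmetric matrix $\tilde V_t=E_{t-1}\xi_t[\xi_t]_K^\top$ satisfies $\tilde V_t-V_t\to0$ uniformly. Define
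\[
\zeta_t=e^\top\tilde V_t^{-1}([\xi_t]_K-E_{t-1}[\xi_t]_K).
\]
Then $|\zeta_t|\le CK$, $E_{t-1}\zeta_t=0$ and $E_{t-1}\zeta_t\xi_t=e$. Moreover $E_{t-1}(\zeta_t-e^\top V_t^{-1}\xi_t)^2\to0$ uniformly.

Define $P_{n,b}$ by keeping the law of the presample and multiplying the conditional law of $X_t$ by the density $1+\gamma_t\zeta_t$. From the first time that $|\gamma_t|>n^{-1/4}$, if any, use the conditional law $N(0,h_t')$ instead. In both cases $X_t$ has conditional mean zero and variance $h_t'$. The densities tend to one uniformly, so the new innovations satisfy C2 and C3.

Let $\Delta_{n,r}$ be the sum of $n^{-1/2}D_t\,e^\top V_t^{-1}\xi_t$ over segment $r$, and let $I_{(r)}$ and $\iota_{(r)}$ be the quantities (\ref{info}) for that segment. Since $e^\top V_t^{-1}e=1/v_t$, Lemma \ref{erg} and M2 show that under $P$ the $\Delta_{n,r}$ converge to independent $N(0,\pi_rI_{(r)})$ vectors. With $P$-probability tending to one, the likelihood ratio is $\prod_t(1+\gamma_t\zeta_t)$, and $\max_t|\gamma_t\zeta_t|\le CKn^{-1/4}$. Expanding the logarithm and using (\ref{gam}) and M1, we get
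\[
\log\frac{dP_{n,b}}{dP}=\sum_r\Big(b^\top\Delta_{n,r}-\frac{\pi_r}2\,b^\top I_{(r)}b\Big)+o_P(1).
\]
By Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6), $P_{n,b}$ is contiguous to $P$, and under it the $\Delta_{n,r}$ converge to independent vectors
\begin{equation}\label{limit}
\Delta_r\sim N(\pi_rI_{(r)}b,\ \pi_rI_{(r)}).
\end{equation}
Contiguity gives C4, so $(P_{n,b})$ is admissible.

\step{(II.) The limiting tests.} Apply (I.) to each $\cS_l$, keeping the $k$ segments of $\cS$. Consider the indicator of $\{\underline\psi_n>\lambda^\top\theta_0-\delta/\sqrt n\}$. Choose a subsequence along which $\mathcal E_n$ under $\cS$ tends to its upper limit, and along which this indicator converges in law jointly with the $\Delta_{n,r}$ under every $\cS_l$. Let $\phi_l$ be the conditional mean of the limiting indicator given $\Delta_1,\dots,\Delta_k$. By the third lemma, the same function $\phi_l$ describes the limit under every $b$. Write $E_b$ for expectation in the model (\ref{limit}) of the relevant schedule, and put
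\[
Z_r=\sqrt{\iota_{(r)}/\pi_r}\,(\lambda^\top I_{(r)}^{-1}\Delta_r+\pi_r\delta),\qquad
\phi_l^\circ=1\Big\{\sum_r\sqrt{\pi_r}Z_r>z\Big\}.
\]
The $Z_r$ are independent normal variables with variance one and means $\sqrt{\pi_r\iota_{(r)}}(\lambda^\top b+\delta)$. Thus $E_0\phi_l^\circ=\Phi(\delta H(\cS_l)-z)$, and $E_b\phi_l^\circ=1-\Phi(z)$ whenever $\lambda^\top b=-\delta$.

\step{(III.) Induction over the breaks.} We show that $E_0\phi_l\le E_0\phi_l^\circ$, with equality only if $\phi_l=\phi_l^\circ$ almost everywhere. At stage $l$ take
\[
b=-\delta\,\iota(F_l)I(F_l)^{-1}\lambda,\qquad\text{so that }\lambda^\top b=-\delta .
\]
In the model of $\cS_l$, the likelihood ratio of $0$ against $b$ based on $\Delta_l,\dots,\Delta_k$ is a strictly increasing function of $\sum_{r\ge l}\sqrt{\pi_r}Z_r$. For $l=1$, validity gives $E_b\phi_1\le1-\Phi(z)$, and the claim is the Neyman--Pearson lemma.

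Let $l>1$. The induction hypothesis and the assumption of the theorem give $\phi_{l-1}=\phi_{l-1}^\circ$. The perturbations of $\cS_{l-1}$ and $\cS_l$ agree on the first $l-1$ segments. Write $\Delta_{<l}=(\Delta_1,\dots,\Delta_{l-1})$, and fix a box $A$ in its range. Consider the law that follows the perturbation of $\cS_l$ if $(\Delta_{n,1},\dots,\Delta_{n,l-1})\in A$, and that of $\cS_{l-1}$ otherwise. It inherits C1--C3 from these two laws, and it satisfies C4 because it is dominated by their sum. Validity under this law gives
\[
E_b\,\phi_l1_A(\Delta_{<l})+E_b\,\phi_{l-1}^\circ1_{A^c}(\Delta_{<l})\le1-\Phi(z)=E_b\phi_{l-1}^\circ .
\]
Since $A$ is an arbitrary box, almost everywhere
\[
E_b(\phi_l\mid\Delta_{<l})\le E_b(\phi_{l-1}^\circ\mid\Delta_{<l})=E_b(\phi_l^\circ\mid\Delta_{<l}).
\]
The equality holds because, under $b$, the variables $Z_l,\dots,Z_k$ are standard normal in both models. Now apply the Neyman--Pearson lemma for each fixed value of $\Delta_{<l}$. It gives $E_0(\phi_l\mid\Delta_{<l})\le E_0(\phi_l^\circ\mid\Delta_{<l})$, with equality only if the two tests agree almost everywhere at that value. Integration completes the induction, and the case $l=k$ is the theorem. $\Box$

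\step{Proof of Theorem \ref{prec}.} Write $H$ for $\sqrt\iota$ or $H(\cS)$, as appropriate.

\step{(I.) Lower bound.} The vector $w_t^*=V_t^{-1}e$ is bounded, its first coordinate is positive, and
\[
2e^\top f-f^\top V_tf=1/v_t-(f-w_t^*)^\top V_t(f-w_t^*).
\]
Under a stationary law, $w_t^*$ is a fixed measurable function of the past. Finite-dimensional dyadic cubes generate the $\sigma$-field of the past, so $w_t^*$ is a limit in probability of uniformly bounded rules. By dominated convergence, (\ref{block}) and Lemma \ref{erg}, for every $\epsilon>0$ there is a fixed $i$ such that $I_{j(n),i}$ converges in probability to a matrix at least $(1-\epsilon)I$, along every sequence of blocks. By (\ref{info}),
\[
\max_jE(\sqrt\iota-\sqrt{\iota_j})^+\to0 .
\]
Under a schedule, $w_t^*$ is constant on each segment. The same argument, with constant rules and with $\iota(F_l)$, applies to the blocks inside segment $l$. At most $k-1$ blocks meet two segments. In both cases Lemma \ref{path}(d) gives $H_n\ge H-o_P(1)$.

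\step{(II.) Upper bound.} By Theorem \ref{valid}, the bound $\hat\psi_n-z/(\sqrt nH_n)$ is valid for every $z\in\mathbb R$. With $\delta=1$ its accuracy is
\[
\mathcal E_n=P_n\{\sqrt nH_n(\hat\psi_n-\lambda^\top\theta_0)+H_n>z\}+o(1).
\]
By (I.), it satisfies the hypothesis of Theorem \ref{opt}(b). Let $(Z,H')$ be a subsequential limit in law of the two summands. Then $Z$ is standard normal and $H'\ge H$. Theorem \ref{opt} gives $P(Z+H'>z)\le P(Z+H>z)$ for all $z$. Hence $H'=H$ almost surely.

Finally, under an adaptive schedule the probability that $|H_n-H(\cS)|>\epsilon$ is at most the sum of the corresponding probabilities under finitely many nonadaptive schedules. $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

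Bollerslev, T. and Wooldridge, J. M. (1992). Quasi-maximum likelihood estimation and inference in dynamic models with time-varying covariances. \emph{Econometric Reviews} 11, 143--172.

Boswijk, H. P., Cavaliere, G., Georgiev, I. and Rahbek, A. (2021). Bootstrapping non-stationary stochastic volatility. \emph{J. Econometrics} 224, 161--180.

Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. \emph{Ann. Statist.} 33, 414--436.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{Proceedings of ICML}.

Drost, F. C. and Nijman, T. E. (1993). Temporal aggregation of GARCH processes. \emph{Econometrica} 61, 909--927.

Escanciano, J. C. (2009). Quasi-maximum likelihood estimation of semi-strong GARCH models. \emph{Econometric Theory} 25, 561--570.

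Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

Gibbs, I. and Cand\`es, E. (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.

Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. \emph{Biometrika} 72, 419--428.

Gy\"orfi, L. and Lugosi, G. (2002). Strategies for sequential prediction of stationary time series. In \emph{Modeling Uncertainty}. Kluwer.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci. USA} 118.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hallin, M., Liu, H. and Mukherjee, K. (2020). M-estimation in GARCH models in the absence of higher-order moments. arXiv:2001.10782.

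Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. \emph{J. Econometrics} 30, 203--238.

Lee, S.-W. and Hansen, B. E. (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. \emph{Econometric Theory} 10, 29--52.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. \emph{Biometrics} 55, 1286--1290.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Li, D. X. and Turtle, H. J. (2000). Semiparametric ARCH models: an estimating function approach. \emph{J. Bus. Econom. Statist.} 18, 174--186.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

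M\"uller, H.-H. and Sch\"afer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Statistics in Medicine} 23, 2497--2508.

Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51, 1315--1324.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Varga, L. and Zempl\'eni, A. (2012). Weighted bootstrap in GARCH models. arXiv:1209.1302.

Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. \emph{Ann. Statist.} 24, 405--422.
\par}

\end{document}
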